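# The error floor of the Delay-SDE-net: A determinant threshold for pathwise modelling with a mismatched diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Delay-SDE-net is a neural stochastic delay equation with state-independent diffusion. Its known error bound contains an epistemic term that does not decrease with the width. We determine when a drift net can remove the error caused by a mismatched diffusion. Data and model share a Brownian motion, a deterministic initial path and a fixed set of lags. The true coefficients are bounded and Lipschitz, and both diffusion matrices have uniformly positive determinant. The drift net receives time, the present state and the lagged states. We prove that the mean square error can be made arbitrarily small if and only if the determinant of the model diffusion never exceeds that of the true diffusion along the data path. In particular, one constant diffusion suffices to reproduce noise that depends on the present and lagged states. For constant diffusions in dimension $d$, with determinant ratio $\lambda^d$ and $\lambda\le 3/2$, the least error has exact order $(\lambda-1)_+\sqrt{\ell}$. Here $\ell$ is the shortest positive lag, capped by the time horizon. The lower bounds place no restriction on width, depth or weights.

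**Keywords:** Neural stochastic differential equations · Stochastic delay differential equations · Epistemic uncertainty · Lower bounds · Optimal transport

## 1 Introduction

A stochastic model of a time series has two parts. The drift describes the expected motion, and the diffusion describes the response to noise. Both are estimated, and the diffusion is often simplified, or inflated on purpose to express lack of knowledge. It is natural to ask how much accuracy this must cost, and whether a sufficiently flexible drift can win it back.

The question is especially concrete for the Delay-SDE-net of Eggen and Midtfjord (2023), which extends the SDE-net (Kong et al., 2020) to stochastic delay differential equations (SDDEs). Its drift is a neural network of time and finitely many states of the system. Its diffusion may depend on time and the initial path, but not on the evolving state, and it is the sum of an aleatoric net and an epistemic net. Drive the data $X$ and a two-layer model $X^{(m)}$ of width $m$ by the same Brownian motion on $[0,T]$. Theorem 2 of that paper then gives a bound of the form

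$$
E|X^{(m)}(t)-X(t)|^2\le 4T\big(C_{g_e}+2C_B\epsilon_F+O(1/m)\big)e^{2pC_L(4+2T)t}.
$$

Here $\epsilon_F$ accounts for rare events and $C_{g_e}$ bounds the squared epistemic diffusion. The term $C_{g_e}$ remains as $m\to\infty$.

Related strong error estimates also compare the two equations coefficient by coefficient. Kwossek et al. (2025) prove universal approximation for neural SDEs by approximating both drift and diffusion. Galeati and Ling (2023) show that the drifts need only be close in a negative Sobolev norm. Negative results are known for deterministic neural delay equations with small memory capacity (Kuehn and Kuntz, 2025), and for discretised SDEs as models of general predictable processes (Kratsios et al., 2026). None of these results decides what the best drift achieves when the diffusion is wrong.

If only distributions are compared, a drift can do a great deal. It can generate a broad class of terminal laws from a fixed diffusion (Tzen and Raginsky, 2019), and a periodic drift can lower the effective diffusivity (Lifson and Jackson, 1962). The error above asks for more, since the model must follow the data for the same realisation of the noise.

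This work solves the pathwise problem under the assumptions of Section 3.1: bounded Lipschitz data coefficients, uniformly positive determinants and a deterministic initial path. Let $g$ be the true diffusion, $\hat g(t)$ the model diffusion, and $\mathcal E$ the infimum of the root mean square error over all drift nets. Theorem 1 states that

$$
\mathcal E=0\quad\Longleftrightarrow\quad \det\hat g\le\det g\ \text{ along the data path}.
$$

For constant $g$ and $\hat g$ with $\lambda=(\det\hat g/\det g)^{1/d}\le 3/2$, Theorem 2 gives

$$
c\,(\lambda-1)_+\sqrt\ell\ \le\ \mathcal E\ \le\ C\,(\lambda-1)_+\sqrt\ell ,
$$

where $\ell$ is the smaller of $T$ and the shortest positive lag. State independence of the diffusion therefore causes no loss of approximation power in this class. An epistemic surplus, in contrast, causes an error that no drift can remove. To our knowledge, neither direction of the threshold has appeared before.

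The proofs borrow several ideas.

- **The construction** stores information in the fine position of the state, as the controller does in Witsenhausen (1968). It uses random dither (Schuchman, 1964) and compositions of one-dimensional corrugations in the spirit of Nash (1954). Prescribing a derivative outside a small set goes back to Alberti (1991), and a volume condition for diffeomorphisms appears in Goldstein et al. (2025).
- **The lower bound** removes the drift as in Zvonkin (1974). It rests on an occupation estimate related to those of Krylov (1980) and to the constancy lemma of Allard (1986). We prove this estimate by combining Brenier's map with the arithmetic–geometric mean inequality, as Serre (2018) does for positive tensors. The functional that we differentiate is the maximal covariance used by Backhoff-Veraguas et al. (2020).

Section 2 collects preliminaries. Section 3 sets up the model and constructs the compensating drift. Section 4 derives the lower bounds and proves both theorems. Section 5 applies them to the Delay-SDE-net, and Section 6 concludes.

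## 2 Preliminaries

This section fixes notation and recalls what we need about SDDEs, two-layer networks and optimal transport.

### 2.1 Notation

Let $W$ be a $d$-dimensional Brownian motion with filtration $(\mathcal F_t)$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and

$$
\|Y\|_*=\Big(E\sup_{0\le t\le T}|Y(t)|^2\Big)^{1/2}.
$$

The density of $W(t)$ is $\gamma_t$. The class $C_b^\infty$ consists of the bounded smooth functions with bounded derivatives of every order. Constants may change from line to line.

### 2.2 SDDEs with multiple delays

Fix $T>0$, lags $0=\tau_1<\dots<\tau_p=\tau$, and a continuous deterministic path $\eta:[-\tau,0]\to\mathbb R^d$. Put

$$
\Pi(Y_t)=\big(Y(t-\tau_1),\dots,Y(t-\tau_p)\big),\qquad \ell=\min\{\tau_2,T\},
$$

with $\ell=T$ if $p=1$. Coefficients are functions of $z=(t,x,y)$, where $x$ is the present state and $y$ lists the lagged states. A coefficient is *admissible* if it is continuous, and Lipschitz in $(x,y)$ uniformly in $t$. We extend coefficients continuously so that they are constant in time outside $[0,T]$.

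For an admissible vector $b$ and an admissible $d\times d$ matrix $G$, let $X^{b,G}$ be the solution with initial path $\eta$ of

$$
Y(t)=\eta(0)+\int_0^t b(s,\Pi(Y_s))\,ds+\int_0^t G(s,\Pi(Y_s))\,dW(s). \tag{1}
$$

Suppose that an adapted right-continuous process $Y$ has $\|Y\|_*<\infty$, equals $\eta$ before time $0$, and satisfies (1) with an additional term $e(t)$. The inequalities of Doob and Grönwall give

$$
\|Y-X^{b,G}\|_*\le C\|e\|_*, \tag{2}
$$

where $C$ depends only on $p$, $T$ and the Lipschitz constants of $b$ and $G$. We will often use the following consequence.

**(S)** If admissible pairs $(b_k,G_k)$ converge locally uniformly to an admissible pair $(b,G)$ under a common linear growth bound, then $\|X^{b_k,G_k}-X^{b,G}\|_*\to0$.

Indeed, the solutions have uniformly bounded fourth moments, so (2) applies with $\|e\|_*\to0$.

### 2.3 Two-layer neural networks

A two-layer network is a function

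$$
f_m(z)=\sum_{i=1}^m a_i\,\sigma(w_i\cdot z+b_i),\qquad a_i\in\mathbb R^d .
$$

We assume that $\sigma$ is Lipschitz, and that either $\sigma$ or $\sigma(\cdot+1)-\sigma$ is bounded, nondecreasing and nonconstant. This covers tanh, sigmoid, ReLU and softplus. The next lemma is a version of known results (compare Kwossek et al., 2025).

**Lemma 1.** *For admissible $b$ and $G$, we have $\inf_{m,f_m}\|X^{f_m,G}-X^{b,G}\|_*=0$.*

*Proof.* By (S) and truncation, we may assume that $b$ is bounded. After cutting off on large cubes, extending periodically and using Fejér's theorem, we may assume that $b$ is a trigonometric polynomial. It remains to approximate $\cos s$ boundedly and locally uniformly by networks of one variable.

Some network $\Sigma$ increases from $0$ to $1$. For a grid $s_0<\dots<s_k$, the network

$$
\cos s_0+\sum_{i=1}^k(\cos s_i-\cos s_{i-1})\,\Sigma\big(R(s-s_i)\big)
$$

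is a convex combination of the numbers $\cos s_i$, so it is bounded by $1$. It is uniformly close to $\cos s$ on $[s_0,s_k]$ when the grid is fine and $R$ is large. ∎

### 2.4 Optimal transport

We use the following theorem of Brenier (1991) and McCann (1997); see also Villani (2003, Theorems 2.12 and 4.8).

Let $U$ have finite second moment and a positive density $\rho$ on $\mathbb R^d$. There is a convex function $\varphi:\mathbb R^d\to\mathbb R$ such that $N=\nabla\varphi(U)$ is standard normal. The pair $(U,N)$ maximises $E[U\cdot N]$ among all couplings of the two laws, and

$$
\rho=\gamma_1(\nabla\varphi)\det D^2\varphi\quad\text{almost everywhere}. \tag{3}
$$

Here $D^2\varphi$ is the density of the absolutely continuous part of the Hessian measure.

## 3 A drift net that compensates for the diffusion

This section defines the error floor. We then construct a drift that makes additive noise act like a prescribed state-dependent noise.

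### 3.1 Theoretical setup

**Assumption 1.** The data are $X=X^{f,g}$, where $f$ and $g$ are bounded and admissible, and $\inf_z\det g(z)>0$.

**Assumption 2.** The model diffusion $\hat g:[0,T]\to\mathbb R^{d\times d}$ is continuous and has positive determinant.

Once the initial path has been observed, the diffusion $g_{a,m}+g_{e,m}$ of a Delay-SDE-net is a diagonal matrix depending continuously on time. It satisfies Assumption 2 when its entries are positive. We define the *error floor*

$$
\mathcal E=\inf_{m,f_m}\ \sup_{0\le t\le T}\|X^{f_m,\hat g}(t)-X(t)\|_2 .
$$

By Lemma 1, the infimum does not change if it is taken over all admissible drifts. Lower bounds for $\mathcal E$ therefore cover networks of every depth with Lipschitz activations.

The construction works as follows. We regard the model state as a code for a nearby point. The decoding map moves points very little, but its derivative equals $g\hat g^{-1}$, up to a small error, on most of the region where codes are placed. A small increment $\hat g\,\Delta W$ of the code is then decoded as approximately $g\,\Delta W$. The drift decodes and encodes again before the state has time to leave that region. There is room for the codes when $\det(g\hat g^{-1})\ge1$.

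### 3.2 The decoding maps

Call a matrix field an *elementary product* if

$$
A(z)=\prod_{l=1}^L\big(I+c_l(z)n_l^T\big), \tag{4}
$$

where the $n_l$ are fixed unit vectors, $c_l\in C_b^\infty$, and $\inf_z n_l\cdot c_l(z)>0$.

**Lemma 2.** *Every bounded continuous matrix field $A$ on $\mathbb R^{1+dp}$ with $\det A\ge1$ is a locally uniform limit of uniformly bounded elementary products.*

*Proof.* Work on a closed ball centred at $0$, and write

$$
A=\big(I+(\det A-1)e_1e_1^T\big)A_0,\qquad \det A_0=1 .
$$

The matrices $vn^T$ with $v\perp n$ span the traceless matrices. Choose a basis of this form. By the inverse function theorem, every matrix of determinant one near $I$ is a product of the corresponding shears $I+a\,vn^T$, with coefficients $a$ depending continuously on the matrix. For large $M$, this applies to every bracket in

$$
A_0(z)=A_0(0)\prod_{k=1}^M\Big[A_0\big(\tfrac{k-1}{M}z\big)^{-1}A_0\big(\tfrac kMz\big)\Big].
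$$

The constant matrix $A_0(0)$ is also a product of shears.

Thus (4) holds on the ball with continuous $c_l$ satisfying $n_l\cdot c_l\ge0$. Compose each $c_l$ with the nearest-point projection onto the ball, mollify it, and add a small positive multiple of $n_l$. The resulting elementary product is uniformly close to $A$ composed with that projection. Now let the ball grow. ∎

Let $\mathbb T=\mathbb R/\mathbb Z$, and write $\mathbf n v=(n_l\cdot v)_{l\le L}$.

**Lemma 3.** *Let $A$ be an elementary product and let $\kappa>0$. There are diffeomorphisms $\Psi_{\theta,z}$ of $\mathbb R^d$, indexed by $\theta\in\mathbb T^L$ and $z$, with the following properties.*

1. *The functions $\Psi^{\pm1}_{\theta,z}(x)-x$ belong to $C_b^\infty$ in $(x,z)$, uniformly in $\theta$.*
2. *We have $\Psi_{\theta,z}(v+x)=v+\Psi_{\theta+\mathbf nv,z}(x)$ and $\Psi_{-\theta,z}(-x)=-\Psi_{\theta,z}(x)$.*
3. *Put $J(\theta,z)=D\Psi_{\theta,z}(\Psi_{\theta,z}^{-1}(0))$. If $\theta$ is uniform, then $E|J(\theta,z)-A(z)|^2\le\kappa$ for every $z$.*

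*Proof.* Consider one factor $I+c(z)n^T$, and put $\mu=1+n\cdot c(z)$. Define an even $1$-periodic function by

$$
\beta_0(\vartheta)=\begin{cases}1,&|\vartheta|\le 1/(2\mu),\\ -1/(\mu-1),&1/(2\mu)<|\vartheta|\le1/2.\end{cases}
$$

It has mean zero, and $(\beta_0-1)^2(1+(\mu-1)\beta_0)=0$ everywhere.

For small $\alpha>0$, convolve $\beta_0$ with an even nonnegative mollifier of width $\alpha$ and multiply by $1-\alpha$. Call the result $\beta$, and set

$$
\chi(\vartheta;z)=c(z)\int_0^\vartheta\beta .
$$

This function is odd and periodic in $\vartheta$, and belongs to $C_b^\infty$ in $(\vartheta,z)$. The function $\beta$ is bounded independently of $\alpha$, and $\int_0^1|\beta-\beta_0|\le C\alpha$. Hence

$$
1+n\cdot\chi'\ge\alpha,\qquad \int_0^1|\chi'-c|^2(1+n\cdot\chi')\,d\vartheta\le C\alpha . \tag{5}
$$

Do this for each factor, and define

$$
\Psi^l(x)=x+\chi_l(n_l\cdot x+\theta_l;z),\qquad \Psi_{\theta,z}=\Psi^1\circ\dots\circ\Psi^L .
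$$

To invert $\Psi^l$, one solves a scalar equation for $n_l\cdot x$ whose derivative is at least $\alpha$. This proves property 1. Property 2 holds for each factor and is preserved by composition.

For property 3, put $v_0=0$, $v_l=(\Psi^l)^{-1}(v_{l-1})$ and $\vartheta_l=n_l\cdot v_l+\theta_l$. Then

$$
J=\prod_{l=1}^L\big(I+\chi_l'(\vartheta_l)n_l^T\big),\qquad 
\vartheta_l+n_l\cdot\chi_l(\vartheta_l)=n_l\cdot v_{l-1}+\theta_l .
$$

Given $\theta_1,\dots,\theta_{l-1}$, the last expression is uniform on $\mathbb T$. The $\vartheta_l$ are therefore independent on $\mathbb T$, with densities $1+n_l\cdot\chi_l'$. By (5), the factors of $J$ are within $C\sqrt\alpha$ in $L^2$ of those of $A$. Telescoping the product and using independence gives $E|J-A|^2\le C\alpha$. Take $\alpha$ small. ∎

### 3.3 The drift net

**Proposition 1.** *Let Assumption 2 hold. Let $b$ and $G$ be admissible, with $G$ bounded and $\det G(t,x,y)\ge\det\hat g(t)$ everywhere. Then*

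$$
\inf_{m,f_m}\|X^{f_m,\hat g}-X^{b,G}\|_*=0 .
$$

*Proof.* Apply Lemma 2 to $G\hat g^{-1}$. By (S), we may assume that $b\in C_b^\infty$ and that $G=A\hat g$ for an elementary product $A$. By Lemma 1, it suffices to construct admissible drifts.

Fix $\kappa>0$ and $K\ge1$, and take the maps of Lemma 3. Let $h<\ell$ be small, with none of $T,\tau_2,\dots,\tau_p$ in $h\mathbb Z$. Put

$$
\delta=K\sqrt h\le1,\qquad t_j=jh,\qquad w_j=\int_{t_j}^{t_{j+1}}\hat g\,dW .
$$

Below, $C$ is independent of $\kappa$, $K$ and $h$, while $C_\kappa$ is independent of $K$ and $h$.

**1. A process with jumps.** We first define a correction for the bias of the decoder. Let $\theta$ be uniform and independent of $w_j$. Write $\iota v=(0,v,0)$ for the insertion of $v$ in the present-state coordinates of $z$, and set

$$
S=\Psi_{\theta,z}^{-1}(0)+w_j/\delta,\qquad 
H_j(z,\bar z)=\delta\,E\big[\Psi_{\theta,\bar z+\delta\iota S}(S)\big].
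$$

The symmetry $(\theta,w_j)\mapsto(-\theta,-w_j)$ and property 2 give $E\Psi_{\theta,\bar z}(S)=0$ for all $z$ and $\bar z$. Therefore

$$
H_j(z,\bar z)=\delta^2E\int_0^1(\partial_z\Psi)_{\theta,\bar z+r\delta\iota S}(S)\,\iota S\,dr .
$$

The moments of $S$ are bounded independently of $K$ and $h$. By property 1, $H_j$ and its first two derivatives are bounded by $C_\kappa\delta^2$.

Take independent uniform phases $\theta^0,\theta^1,\dots$, independent of $W$. Define the decoders

$$
\mathsf D_{j,z}(x)=\delta\,\Psi_{\theta^j,z}(x/\delta),\qquad \mathsf D_{-1,z}(x)=x .
$$

Let $Y$ equal $\eta$ before time $0$ and follow $dY=\hat g\,dW$ between grid points. At time $t_j$, let $x_j=Y(t_j-)$, with $x_0=\eta(0)$. Let $y_j$ list the lagged values of $Y$, and put $z_j=(t_j,x_j,y_j)$. The jump at $t_j$ is defined by

$$
U_j=\mathsf D_{j-1,z_j}(x_j),\qquad V_j=U_j+hb(z_j)-H_j(z_j,z_j),\qquad Y(t_j)=\mathsf D_{j,z_j}^{-1}(V_j). \tag{6}
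$$

For fixed phases, this rule uses only $z_j$, which is the input available to a drift at time $t_j$.

The points $x_j$, $U_j$, $V_j$ and $Y(t_j)$ lie within $C_\kappa\delta$ of each other. Let $\omega$ be the sum of $C_\kappa\delta$ and the moduli of continuity at scale $h$ of $\eta$ and of $\int_0^\cdot\hat g\,dW$. Then $(t,\Pi(Y_t))$ oscillates by at most $C\omega$ on any interval of length $h$. For fixed $\kappa$ and $K$, we have $\|\omega\|_2\to0$ as $h\to0$.

**2. The decoded increments.** Let $\mathcal G_j$ be generated by $\mathcal F_{t_j}$ and $\theta^0,\dots,\theta^{j-1}$. The variables $z_j$ and $V_j$ are $\mathcal G_j$-measurable. Since $h<\ell$, so is

$$
\bar z_j=(t_{j+1},V_j,y_{j+1}).
$$

Put $\tilde\theta=\theta^j+\mathbf nV_j/\delta$. The pair $(\tilde\theta,w_j)$ is independent of $\mathcal G_j$ and has the law of $(\theta,w_j)$. With $S_j=\Psi^{-1}_{\tilde\theta,z_j}(0)+w_j/\delta$, property 2 gives

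$$
z_{j+1}=\bar z_j+\delta\iota S_j,\qquad U_{j+1}=V_j+\xi_j,\qquad \xi_j=\delta\,\Psi_{\tilde\theta,z_{j+1}}(S_j).
$$

In particular, $E[\xi_j\mid\mathcal G_j]=H_j(z_j,\bar z_j)$. Taylor's formula gives

$$
|\xi_j-J(\tilde\theta,z_j)w_j|\le C_\kappa\big(|w_j|^2/\delta+\delta\omega\big).
$$

Together with property 3, this yields

$$
E|\xi_j-A(z_j)w_j|^2\le h\big(C\kappa+C_\kappa K^{-2}+C_\kappa K^2\|\omega\|_2^2\big). \tag{7}
$$

We can now write

$$
U_{j+1}-U_j=hb(z_j)+A(z_j)w_j+M_j+R_j ,
$$

where

$$
M_j=\xi_j-A(z_j)w_j-H_j(z_j,\bar z_j),\qquad R_j=H_j(z_j,\bar z_j)-H_j(z_j,z_j).
$$

The $M_j$ are martingale differences whose second moments are bounded by (7). The remainders satisfy $|R_j|\le C_\kappa K^2h\omega$.

Sum over $j$ and apply Doob's inequality. Then replace $U_j$ by $Y(t)$ for $t_j\le t<t_{j+1}$, and replace the first two sums by the integrals in (1). These replacements cost at most $C\|\omega\|_2$ in $\|\cdot\|_*$. By (2), applied in the filtration enlarged by the phases,

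$$
\limsup_{h\to0}\|Y-X^{b,G}\|_*\le C\sqrt\kappa+C_\kappa/K. \tag{8}
$$

For each $h$, Fubini's theorem gives deterministic phases for which the error is no larger than with random phases. Fix such phases.

**3. Replacing the jumps by a drift.** Let $\Phi_j(x;y)$ be the map $(x_j,y_j)\mapsto Y(t_j)$ in (6). For $0\le r\le1$, define $\Phi_j^r$ by multiplying by $r$ all functions $\chi_l$ in the two decoders, as well as the term $hb-H_j$. Thus $\Phi_j^0(x;y)=x$ and $\Phi_j^1=\Phi_j$.

If the parameter $z$ is frozen, the $x$-Jacobian of $\Phi_j^r$ is a product of at most $2L$ matrices $(I+r\chi_l'n_l^T)^{\pm1}$. By (5), this product and its inverse are bounded by $C_\kappa$. The dependence of $z$ on $x$ adds at most $C_\kappa\delta$. For small $h$, the full Jacobian therefore has a uniformly bounded inverse. By Hadamard's global inverse theorem, $\Phi_j^r(\cdot\,;y)$ is a diffeomorphism. Its velocity field

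$$
v_j(r,x,y)=(\partial_r\Phi_j^r)\big((\Phi_j^r)^{-1}(x;y);y\big)
$$

is Lipschitz and bounded by $C_\kappa\delta$.

For small $\zeta>0$, let $r_j(t)$ increase smoothly from $0$ to $1$ on $[t_j,t_j+\zeta]$ and be constant on either side. The drift

$$
b_\zeta(t,x,y)=\sum_j\dot r_j(t)\,v_j(r_j(t),x,y)
$$

is admissible. We claim that, almost surely, $X^{b_\zeta,\hat g}-Y$ tends to zero uniformly outside these intervals as $\zeta\to0$.

Argue by induction on $j$. No time $t_j-\tau_i$ with $i\ge2$ is a grid point, so $Y$ is continuous at these earlier times. By the induction hypothesis, the lagged inputs on $[t_j,t_j+\zeta]$ tend uniformly to $y_j$, and the starting value tends to $x_j$. The noise increment on this interval tends to zero. Since $\int\dot r_j=1$, Grönwall's inequality applies with a constant independent of $\zeta$. It gives

$$
X^{b_\zeta,\hat g}(t_j+\zeta)\to\Phi_j(x_j;y_j)=Y(t_j).
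$$

The two processes then have equal increments until $t_{j+1}$, which proves the claim.

Inside the intervals, the difference is at most $C_\kappa\delta+o(1)$. It is always bounded by $C_\kappa\delta(1+T/h)$, so dominated convergence gives

$$
\limsup_{\zeta\to0}\|X^{b_\zeta,\hat g}-Y\|_*\le C_\kappa\delta .
$$

Combine this with (8), choosing $\kappa$, $K$, $h$ and $\zeta$ in that order. ∎

## 4 Theoretical error floor of the Delay-SDE-net

This section proves the converse. Over a time span of length $\ell$, the lagged inputs are already known, so the model is conditionally Markov. If it follows a process with less noise, then its conditional mean contracts volume along most paths. That conditional mean is a martingale close to Brownian motion, and it would have to avoid a set of substantial Gaussian measure. We first show that this cannot happen.

In Sections 4.1 and 4.2, time is written as a subscript and constants depend only on $d$. The exponent $3/2$ leaves room for a later change of measure.

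### 4.1 An occupation estimate

**Lemma 4.** *Let $U_t=U_0+\int_0^ta_s\,dW_s$ on $[0,2]$, where $U_0$ is deterministic and $a$ is bounded, continuous and adapted. Suppose that, for some $0<\varepsilon\le1$,*

$$
\|U_2-W_2\|_{3/2}\le\varepsilon,\qquad \|U_2-W_2\|_2\le\varepsilon^{2/3}.
$$

*Then $E\int_0^2|a_t-I|\,dt\le C\varepsilon$. Moreover, every Borel function $\psi:[1,2]\times\mathbb R^d\to[0,1]$ satisfies*

$$
\int_1^2E\psi(t,W_t)\,dt\le C\int_1^2E\psi(t,U_t)\,dt+C\varepsilon . \tag{9}
$$

*Proof.* Since $U-W$ is a martingale, both norm bounds hold at every $t\le2$. The first claim follows from the Cauchy–Schwarz, Burkholder–Davis–Gundy and Doob inequalities in $L^{3/2}$.

Continuous functions are dense in $L^1$ of the sum of the two occupation measures, so we may assume that $\psi$ is continuous. It then suffices to prove (9), uniformly for small $r>0$, with $U$ replaced by

$$
\tilde U_t=U_t+\sqrt r\,\xi,
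$$

where $\xi$ is an independent standard normal vector. For small $r$, the norm bounds hold for $\tilde U$ with an extra factor $2$. The variable $\tilde U_t$ has a positive density $\rho_t$, and the matrix field

$$
\nu_t(y)=E\big[a_ta_t^T\gamma_r(y-U_t)\big]
$$

is continuous.

**1. Growth of the maximal covariance.** Let $\varphi_t$ be the convex function of Section 2.4 for $\tilde U_t$. Put

$$
N_t=\nabla\varphi_t(\tilde U_t),\qquad \Gamma(t)=E[\tilde U_t\cdot N_t].
$$

The maximal covariance of $W_t$ with a standard normal vector is $d\sqrt t$. Hölder's inequality and optimality of the coupling give

$$
|\Gamma(t)-d\sqrt t|\le C\varepsilon,\qquad \|N_t-\tilde U_t/\sqrt t\|_2\le C\varepsilon^{2/3}\qquad(1\le t\le2). \tag{10}
$$

Let $\varphi_t^*$ be the convex conjugate of $\varphi_t$. In the identity $\varphi_t(\tilde U_t)+\varphi_t^*(N_t)=\tilde U_t\cdot N_t$, both terms on the left have affine lower bounds, so both are integrable. By Jensen's inequality, $\varphi_t(\tilde U_s)$ is integrable for $s<t$. We claim that

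$$
\Gamma(t)-\Gamma(s)\ge E\varphi_t(\tilde U_t)-E\varphi_t(\tilde U_s)\ge\frac12\int_s^t\!\!\int\operatorname{tr}\big(\nu_v(y)D^2\varphi_t(y)\big)\,dy\,dv. \tag{11}
$$

The first inequality follows from $\tilde U_s\cdot N_s\le\varphi_t(\tilde U_s)+\varphi_t^*(N_s)$. For a Lipschitz convex function $\varphi$, the second follows by applying Itô's formula to $(\varphi*\gamma_r)(U_v)$ and discarding the nonnegative singular part of the Hessian. For $\varphi_t$, take an increasing sequence of Lipschitz convex functions that agree with $\varphi_t$ on growing balls, and use monotone convergence.

Thus $\Gamma$ is nondecreasing. Divide (11) by $t-s$, let $s\uparrow t$, and use Fatou's lemma. For almost every $t$, we obtain

$$
E\operatorname{tr}Q\le2\sqrt t\,\Gamma'(t),\qquad\text{where } Q=\sqrt t\,a_t^TD^2\varphi_t(\tilde U_t)\,a_t\ge0. \tag{12}
$$

**2. A pointwise inequality.** Fix such a time $t$, and define

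$$
q=\big(1-\psi(t,\tilde U_t)\big)\frac{\gamma_t(\tilde U_t)}{\rho_t(\tilde U_t)},\qquad 
Z=\tfrac12\big(|N_t|^2-|\tilde U_t|^2/t\big),
$$

$$
w=\big(1-\psi(t,\tilde U_t)\big)\min\{1,(\det a_t)^2\}.
$$

Then $Eq=1-E\psi(t,W_t)$ and $0\le w\le1$. By (3), we have $q\det Q\ge we^Z$. Apply the arithmetic–geometric mean inequality to $q$ and the $d$ eigenvalues of $Q$:

$$
\begin{aligned}
\operatorname{tr}Q+q&\ge(d+1)(we^Z)^{1/(d+1)}\ge w(d+1+Z)\\
&\ge d+1+Z-(d+2)(1-w)-Z_+^{3/2}.
\end{aligned} \tag{13}
$$

The last step uses $Z\le1+Z_+^{3/2}$.

We bound the three error terms. First,

$$
1-w\le\psi(t,\tilde U_t)+C|a_t-I|.
$$

Second,

$$
-EZ=\frac{E|\tilde U_t|^2-E|W_t|^2}{2t}\le C\|\tilde U_t-W_t\|_{3/2}+\|\tilde U_t-W_t\|_2^2\le C\varepsilon .
$$

Third, $Z_+\le|N_t|\,|N_t-\tilde U_t/\sqrt t|$. By (10) and Hölder's inequality,

$$
EZ_+^{3/2}\le\big(\|N_t\|_6\,\|N_t-\tilde U_t/\sqrt t\|_2\big)^{3/2}\le C\varepsilon .
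$$

**3. Integration in time.** Taking expectations in (13) and using (12) gives

$$
E\psi(t,W_t)\le2\sqrt t\,\Gamma'(t)-d+CE\psi(t,\tilde U_t)+CE|a_t-I|+C\varepsilon .
$$

Divide by $2\sqrt t$ and integrate over $[1,2]$. Since $\Gamma$ is nondecreasing, the first two terms contribute at most

$$
\Gamma(2)-\Gamma(1)-d(\sqrt2-1)\le C\varepsilon
$$

by (10). This proves (9). ∎

### 4.2 Models without memory

**Proposition 2.** *Let $dY_t=b(t,Y_t)\,dt+G(t)\,dW_t$ on $[0,2]$, with $Y_0$ deterministic, $b$ admissible and $G$ continuous. If $\det G\ge\Lambda>1$, then*

$$
1-\frac1\Lambda\le C\Big(\|Y_2-W_2\|_{3/2}+\int_1^2\|Y_t-W_t\|_{3/2}\,dt\Big),
$$

*where $C$ depends only on $d$.*

*Proof.* By (S), we may assume that $b\in C_b^\infty$. Let $\varepsilon$ be any number larger than the bracket. We may assume that $\varepsilon$ is below a small constant depending on $d$, since otherwise the bound $1-1/\Lambda\le C\varepsilon$ is trivial.

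Put $R=\varepsilon^{-1/3}$. Take a $1$-Lipschitz map $\pi\in C_b^\infty$ that equals the identity on the ball of radius $R$ and is bounded by $CR$. Then

$$
\|\pi(W_2)-W_2\|_2\le CR^{-3}=C\varepsilon,\qquad \|\pi(Y_2)-\pi(W_2)\|_{3/2}\le\varepsilon,
$$

$$
\|\pi(Y_2)-\pi(W_2)\|_2^2\le CR^{1/2}\varepsilon^{3/2}=C\varepsilon^{4/3}.
$$

Let $u(t,x)$ be the expectation of $\pi(Y_2)$ when the equation is started from $x$ at time $t$. This is a $C^{1,2}$ solution of the backward Kolmogorov equation, and its gradient is bounded. Hence $U_t=u(t,Y_t)$ satisfies

$$
dU_t=a_t\,dW_t,\qquad a_t=Du(t,Y_t)\,G(t),\qquad U_2=\pi(Y_2).
$$

Lemma 4 applies with $C\varepsilon$ in place of $\varepsilon$.

Define

$$
k(t,x)=\min\Big\{1,\frac{\gamma_t(x)}{\Lambda\,|\det Du(t,x)|\,\gamma_t(u(t,x))}\Big\},\qquad 
\phi(t,y)=\sup_{x:\,u(t,x)=y}k(t,x).
$$

Here $k=1$ where the denominator vanishes, and an empty supremum is $0$. The function $k$ is continuous. For $c\ge0$, the set $\{\phi>c\}$ is a continuous image of a $\sigma$-compact set, so $\phi$ is Borel. The area formula gives

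$$
E\phi(t,W_t)\le\int k(t,x)\,\gamma_t(u(t,x))\,|\det Du(t,x)|\,dx\le\frac1\Lambda. \tag{14}
$$

This step does not require $u(t,\cdot)$ to be injective.

On the other hand, $\phi(t,U_t)\ge k(t,Y_t)$ and $\Lambda|\det Du(t,Y_t)|\le|\det a_t|$. Therefore

$$
\phi(t,U_t)\ge\min\{1,|\det a_t|^{-1}\}\,\min\big\{1,e^{-(|Y_t|^2-|U_t|^2)/(2t)}\big\}.
$$

Writing $\Delta_t=|Y_t-W_t|+|U_t-W_t|$, we obtain

$$
\begin{aligned}
1-\phi(t,U_t)&\le C|a_t-I|+\min\{1,\Delta_t(2|W_t|+\Delta_t)\}\\
&\le C|a_t-I|+\Delta_t(2|W_t|+1).
\end{aligned}
$$

By Lemma 4 and Hölder's inequality, $\int_1^2E[1-\phi(t,U_t)]\,dt\le C\varepsilon$. Now (9) with $\psi=1-\phi$, together with (14), gives $1-1/\Lambda\le C\varepsilon$. ∎

### 4.3 The threshold and the order of the floor

Define the noise ratio

$$
\lambda(t,x,y)=\Big(\frac{\det\hat g(t)}{\det g(t,x,y)}\Big)^{1/d}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, we have $\mathcal E=0$ if and only if*

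$$
\det\hat g(t)\le\det g(t,\Pi(X_t))\quad\text{almost surely, for every }t\in[0,T]. \tag{15}
$$

*Under (15), the approximation also holds in $\|\cdot\|_*$.*

*Proof.* The coefficient $G=\max\{1,\lambda\}\,g$ is bounded and admissible, and $\det G\ge\det\hat g$ everywhere. Under (15), it agrees with $g$ along $X$, so $X=X^{f,G}$. Proposition 1 gives the approximation.

Suppose now that (15) fails. By continuity of paths, it fails at some $s<T$. Write $g_s=g(s,\Pi(X_s))$. There are $\Lambda>1$ and an event $\Omega_0\in\mathcal F_s$ of positive probability on which $\det\hat g(s)\ge\Lambda^2\det g_s$. For small $h$, we have $2h\le\min\{\ell,T-s\}$ and

$$
\det\big(g_s^{-1}\hat g(t)\big)\ge\Lambda\quad\text{on }\Omega_0,\qquad s\le t\le s+2h .
$$

Let $\hat X=X^{f_m,\hat g}$ be any model. For $0\le v\le2$, put

$$
Y_v=h^{-1/2}g_s^{-1}\big(\hat X(s+hv)-X(s)\big),\qquad B_v=h^{-1/2}\big(W(s+hv)-W(s)\big).
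$$

All lagged inputs on $[s,s+2h]$ are $\mathcal F_s$-measurable. Conditionally on $\mathcal F_s$, Proposition 2 therefore applies on $\Omega_0$ to $Y$ and the Brownian motion $B$. Bound the conditional $L^{3/2}$ norms by conditional $L^2$ norms, and then take the $L^2$ norm of the resulting inequality. This gives

$$
(1-1/\Lambda)\,P(\Omega_0)^{1/2}\le C\sup_{v\le2}\|Y_v-B_v\|_2 .
$$

Since $f$ and $g$ are bounded and continuous,

$$
\sup_{v\le2}\big\|X(s+hv)-X(s)-\sqrt h\,g_sB_v\big\|_2=o(\sqrt h).
$$

This remainder does not depend on the model, and $g_s^{-1}$ is bounded. Taking the infimum over models, we find

$$
(1-1/\Lambda)\,P(\Omega_0)^{1/2}\le Ch^{-1/2}\mathcal E+o(1).
$$

Choosing $h$ small shows that $\mathcal E>0$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold with constant matrices $g$ and $\hat g$. Then*

$$
\mathcal E\ge c\,(1-\lambda^{-d})_+\sqrt\ell .
$$

*If $\lambda\le3/2$, then*

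$$
c\,(\lambda-1)_+\sqrt\ell\ \le\ \mathcal E\ \le\ C\,(\lambda-1)_+\sqrt\ell .
$$

*The constants $c,C>0$ depend only on $d$, $p$, $T$, $g$, and the bound and Lipschitz constant of $f$. They do not depend on $\hat g$, $\eta$ or the values of the lags.*

*Proof.* The case $\lambda\le1$ follows from Theorem 1, so let $\lambda>1$.

**1. Lower bound.** Let $\hat X=X^{f_m,\hat g}$, and put $\varepsilon=\sup_t\|\hat X(t)-X(t)\|_2$. On $[0,\ell]$, the lagged inputs are values of $\eta$. By Girsanov's theorem,

$$
\tilde W(t)=W(t)+\int_0^tg^{-1}f(s,\Pi(\hat X_s))\,ds
$$

is a Brownian motion under a measure $\tilde P$. Since $f$ is bounded, $\|d\tilde P/dP\|_4\le C$. Under $\tilde P$, the model solves on $[0,\ell]$ the Markov equation

$$
d\hat X=(f_m-\hat gg^{-1}f)\,dt+\hat g\,d\tilde W .
$$

Consider

$$
\begin{aligned}
\Delta(t)&=g^{-1}\big(\hat X(t)-\eta(0)\big)-\tilde W(t)\\
&=g^{-1}\Big(\hat X(t)-X(t)+\int_0^t\big[f(s,\Pi(X_s))-f(s,\Pi(\hat X_s))\big]ds\Big).
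\end{aligned}
$$

Its $L^2(P)$ norm is at most $C\varepsilon$. Hölder's inequality gives

$$
\tilde E|\Delta(t)|^{3/2}\le\|d\tilde P/dP\|_4\,\|\Delta(t)\|_2^{3/2}\le C\varepsilon^{3/2}.
$$

Use Brownian scaling to map $[0,\ell]$ onto $[0,2]$, and apply Proposition 2 under $\tilde P$ with $G=g^{-1}\hat g$. The result is $1-\lambda^{-d}\le C\varepsilon/\sqrt\ell$. For $\lambda\le3/2$, the left side is at least $\tfrac23(\lambda-1)$.

**2. Upper bound.** We have $\det(\lambda g)=\det\hat g$. By Proposition 1, it suffices to find an admissible $b$ such that $Y=X^{b,\lambda g}$ has the stated error.

If $\ell=T$, take $b=f$ and apply (2) with $e=(\lambda-1)gW$.

Otherwise $\ell=\tau_2$. Put $k=(\lambda-1)/\ell$, and let

$$
dY(t)=\Big[\lambda f(t,\Pi(Y_t))-k\big(Y(t)-Y((t-\ell)_+)\big)\Big]dt+\lambda g\,dW(t). \tag{16}
$$

This drift is admissible, because

$$
Y((t-\ell)_+)=Y(t-\ell)+\eta(0)-\eta(\min\{t-\ell,0\}).
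$$

Let $\omega$ be the supremum of $\|Y(t)-Y(s)\|_2$ over $s,t\in[0,T]$ with $|t-s|\le\ell$. It is finite, and (16) gives $\omega\le C\sqrt\ell+(\lambda-1)\omega$. As $\lambda\le3/2$, we get $\omega\le C\sqrt\ell$.

Integrating (16) and dividing by $\lambda=1+k\ell$ gives

$$
Y(t)=\eta(0)+\int_0^tf(s,\Pi(Y_s))\,ds+gW(t)+\frac k\lambda\int_{t-\ell}^t\big(Y(t)-Y(s_+)\big)\,ds .
$$

The last term has $L^2$ norm at most $(\lambda-1)\omega$. Grönwall's inequality for $\sup_{s\le t}\|Y(s)-X(s)\|_2$ completes the proof. ∎

## 5 Analysis and application

We now apply the theorems to the two design choices discussed in Section 1.

### 5.1 State-independent diffusion

Eggen and Midtfjord (2023) make the diffusion state-independent in order to simplify the discretisation. The following immediate consequence of Theorem 1 shows that, in continuous time, this restriction loses no approximation power under Assumption 1.

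**Corollary 1.** *Let Assumption 1 hold, and fix $\varsigma>0$ with $\varsigma^d\le\inf\det g$. Then $X$ is a limit in $\|\cdot\|_*$ of two-layer Delay-SDE-nets with the same lags and the constant diffusion $\varsigma I$.*

The true diffusion may be non-diagonal and may depend on the present and lagged states. The model diffusion stays fixed along the approximating sequence.

### 5.2 Epistemic diffusion

Suppose that the aleatoric net is exact and that a nonnegative epistemic term is added to it.

**Corollary 2.** *Let Assumption 1 hold with a constant positive diagonal matrix $g$. Let $\hat g=g+g_e$, where $g_e$ is constant and diagonal with $0\le g_e\le g/2$. Then*

$$
c\,|g_e|\sqrt\ell\ \le\ \mathcal E\ \le\ C\,|g_e|\sqrt\ell ,
$$

*with constants as in Theorem 2.*

*Proof.* Here $\lambda=\prod_j(1+g_e^{jj}/g^{jj})^{1/d}\le3/2$, and $\lambda-1$ is comparable to $|g_e|$. Apply Theorem 2. ∎

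In this setting, the term $TC_{g_e}$ in the known bound on the squared error can be improved to a constant multiple of $\ell\,C_{g_e}$, and no further. Theorem 1 also covers a continuous seasonal diagonal diffusion $g(t)>0$. Any continuous diagonal $g_e(t)\ge0$ that is not identically zero then produces a positive floor.

### 5.3 Two examples

The floor is not governed by the distance between the diffusions. Take $d=2$ and $X=W$. The diffusion $\hat g=\operatorname{diag}(100,1/100)$ has $\mathcal E=0$, while the much closer diffusion $\hat g=1.01\,I$ has $\mathcal E>0$.

The obstruction is also invisible to convergence in law. Take $d=1$, $X=W$ and a constant $\hat g>1$. For a smooth $1$-periodic function $V$, the solutions of

$$
dY=-nV'(nY)\,dt+\hat g\,dW,\qquad Y(0)=0,
$$

converge in law as $n\to\infty$ to a Brownian motion with variance rate

$$
\hat g^2\Big(\int_0^1e^{2V/\hat g^2}\int_0^1e^{-2V/\hat g^2}\Big)^{-1}
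$$

(Lifson and Jackson, 1962; Pavliotis and Stuart, 2008). A suitable $V$ makes this rate equal to one. These models reproduce the law of the data in the limit, although by Theorem 1 no sequence of drifts reproduces its paths.

## 6 Conclusions and further work

Under Assumptions 1 and 2, a drift net can compensate for a mismatched diffusion exactly when the model determinant does not exceed the true determinant along the data path. Above this threshold, a positive error remains for every width, depth and choice of weights. For constant diffusions with $\lambda\le3/2$, that error has order $(\lambda-1)_+\sqrt\ell$. Shortening the lag is therefore the way to reduce the cost of an epistemic surplus.

Several questions remain. The compensating drifts oscillate rapidly in time and space. We have not bounded the width needed to represent them, and we make no claim that training finds them. The construction uses time as an input, so autonomous drifts may have a more restrictive threshold. Finally, for non-constant diffusions we have decided when the floor is positive, but have not determined its order.
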